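# A Short Proof of the Limit Law of Consistent Robust Z-Estimators for Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Toma (2023) proposed robust Z-estimators for moment condition models and stated their asymptotic normality. We give a short, self-contained proof of this limit law, based on one exact linear identity. It covers every consistent solution of the estimating equation built from a bounded, correctly centred score. The estimating function must be continuous near the true parameter and differentiable at that point, with an integrable Lipschitz bound there. The mean Jacobian and its leading block must be invertible. These conditions are weaker than those of the original statement. Under similar conditions, the same identity gives both influence functions, along solutions that converge as the contamination vanishes. Consistency is proved, under continuity, domination and identification, for solutions in a compact neighbourhood. We also show that the original standardization of the score is impossible at the true parameter. For smooth nondegenerate models, we give a Huber-type score, depending on the true distribution, to which the results apply.

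**Keywords:** moment condition models; divergences; Z-estimators; asymptotic normality; robustness

## 1. Introduction

In a moment condition model, the distribution $P_0$ of an i.i.d. sample $X_1,\dots,X_n$ is specified only through the constraint

$$\int g(x,\theta_0)\,dP_0(x)=0. \tag{1}$$

Here $g=(g_1,\dots,g_l)^\top$ is a known function. The parameter $\theta_0$ to be estimated is an interior point of $\Theta\subset\mathbb R^d$, with $d\le l$, and is the only solution of (1).

Standard procedures for this problem include the generalized method of moments [1], empirical likelihood [2] and generalized empirical likelihood [3]. Broniatowski and Keziou [4] obtained a large family of estimators from the dual form of a divergence. The influence functions of these estimators are linear in $g$, and hence typically unbounded [5].

Ronchetti and Trojani [6] used the multidimensional Huber function to make the generalized method of moments robust. Toma [7] applied the same truncation to the equation for the dual variable. The main theorem of that paper, its Proposition 2, states that the resulting estimators are asymptotically normal and gives their covariance matrices. Its Propositions 1, 3 and 4 concern consistency and influence functions.

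The proof of the main theorem in [7] expands two vector equations to second order, bounds the two remainders, and computes a partitioned covariance matrix. The influence functions are then obtained by separate implicit differentiations. The shortest alternatives known to us go through a general theorem on Z-estimators. Theorem 5.41 of [8] also rests on a second-order expansion. The method of Newey and McFadden [9] applies the mean value theorem row by row and controls the Jacobian at the intermediate points; a common intermediate point need not exist [10]. Kuchibhotla [11] uses a contraction argument. All three require differentiability on a whole neighbourhood, which Huber scores generally lack. Theorem 5.21 of [8] allows such scores, but its proof needs a Donsker theorem and a preliminary rate of convergence.

The proof given here uses none of these tools. We write the increment of the estimating function as an explicit matrix times the increment of the parameter. The estimating equation then becomes an exact linear system. Its matrix converges by dominated convergence, Markov's inequality and the ordinary law of large numbers, and one substitution solves the limiting system. The complete proof of the main theorem consists of the verification of (5), Lemma A1 and the proof of Proposition 2. The same lemma gives the influence functions.

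The ingredients are classical, and our contribution is to combine them for this problem. Writing an increment by means of a slope matrix is Carathéodory's description of the derivative [12,13]. The envelope argument in Lemma A1 is the one behind Lemma 4.3 of [9]. Inverting a convergent random matrix is the usual last step of the mean value proofs, and the vanishing of the dual variable under the model is familiar from [2–4]. The consistency proof follows Wald [14], and the use of Brouwer's theorem to produce solutions follows Aitchison and Silvey [15].

Two points in [7] need correction. The equations that standardize its score have no solution at the true parameter (Remark 1), so we prove the limit law for an arbitrary score covariance. The formulas of [7] are the case of identity covariance. Also, the consistency argument reaches only solutions in a compact neighbourhood, and for general scores this restriction cannot be removed (Remark 2). The second point does not affect the main theorem, in which consistency is a hypothesis.

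Section 2 collects what is needed about divergences. Section 3 describes the estimators and states the results, with Propositions 1–4 numbered as in [7]. Section 4 concludes, and Appendix A contains the proofs.

## 2. Minimum Empirical Divergence Estimators

### 2.1. Divergences

Let $\varphi:\mathbb R\to[0,\infty]$ be convex, strictly convex on its domain, and such that $\varphi(1)=0$. For a probability measure $P$ and a finite signed measure $Q\ll P$, the associated divergence is

$$D_\varphi(Q,P):=\int\varphi\Big(\frac{dQ}{dP}\Big)\,dP. \tag{2}$$

Since $\varphi\ge0$ and $\varphi(1)=0$, the conjugate $\varphi^*(u):=\sup_v\{uv-\varphi(v)\}$ satisfies

$$\varphi^*(0)=0,\qquad \varphi^*(u)\ge u\quad\text{for all }u. \tag{3}$$

As in [4,7], $\varphi^*$ is taken to be differentiable near $0$. Then (3) gives $(\varphi^*)'(0)=1$.

### 2.2. The Dual Criterion

Put $\bar g:=(1,g^\top)^\top$, $t=(t_0,\dots,t_l)^\top$ and $z=(t,\theta)$. We abbreviate $\int f(x,z)\,dP(x)$ to $Pf(z)$ and denote the empirical measure by $P_n$. Pairs of vectors are read as stacked columns, and norms are Euclidean or operator norms. Functions of $x$ and estimators are assumed measurable. The dual criterion is

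$$m(x,t,\theta):=t_0-\varphi^*\big(t^\top\bar g(x,\theta)\big). \tag{4}$$

A minimum empirical divergence estimator minimizes $\sup_tP_nm(t,\theta)$ over $\theta$. Let $t_\theta$ maximize $P_0m(t,\theta)$ among those $t$ for which $m(\cdot,t,\theta)$ is integrable. Its existence and uniqueness are part of the setting of [7], and we assume them throughout.

The main theorem uses only two facts about $m$:

$$m(x,0,\theta)=0\ \text{ for all }x,\theta,\qquad\text{and}\qquad t_{\theta_0}=0. \tag{5}$$

The first is the equality in (3). The inequality in (3) gives $m(x,t,\theta_0)\le-\sum_{j=1}^lt_jg_j(x,\theta_0)$. The right side has mean zero by (1), so $t=0$ is the maximizer, which is the second fact.

We write $z_0:=(t_{\theta_0},\theta_0)=(0,\theta_0)$ and $e_0:=(1,0,\dots,0)^\top$. For later use, note that

$$\partial_tm(x,0,\theta)=e_0-\bar g(x,\theta)=(0,-g(x,\theta)). \tag{6}$$

## 3. Robust Estimators for Moment Condition Models

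### 3.1. Definitions of the Estimators

The Huber function $H_c(y):=y\min(1,c/\|y\|)$, with $H_c(0):=0$, is the projection onto the closed ball of radius $c$. Toma [7] replaces $\partial_tm$ by

$$\psi(x,z)=H_c\big(A(z)[\partial_tm(x,z)-\tau(z)]\big), \tag{7}$$

where the square matrix $A(z)$ and the vector $\tau(z)$ are meant to solve

$$P\psi(z)=0,\qquad P(\psi\psi^\top)(z)=I_{l+1}. \tag{8}$$

Apart from regularity conditions, the proofs in [7] use three properties of this function. It is bounded, its covariance at $z_0$ is $I_{l+1}$, and

$$P_0\psi(t_\theta,\theta)=0\quad\text{for every }\theta. \tag{9}$$

We keep only the first and the third. A **score** is any bounded $\mathbb R^{l+1}$-valued function $\psi$ satisfying (9). Given a score, put $\psi_0(x):=\psi(x,z_0)$ and $M:=P_0(\psi_0\psi_0^\top)$. The estimator $\hat z=(\hat t,\hat\theta)$, denoted $(\hat t^c_{\hat\theta^c_\varphi},\hat\theta^c_\varphi)$ in [7], solves

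$$P_n\Psi(\hat z)=0,\qquad\text{where}\quad\Psi:=(\psi,\partial_\theta m). \tag{10}$$

It suffices that (10) hold with probability tending to one.

**Remark 1.** At $t=0$, the system (8) has no solution of the form (7), whatever $P$ and $\theta$ are. Indeed, the second equation forces $A$ to be invertible. Write $\psi=wA[\partial_tm-\tau]$, where $0<w(x)\le1$. By (6),

$$e_0^\top A^{-1}\psi=-(e_0^\top\tau)\,w.$$

The first equation gives $e_0^\top\tau=0$. Hence $e_0^\top A^{-1}\psi$ vanishes identically, which contradicts the second equation.

Read literally, therefore, the statements of [7] at $z_0$ are vacuous. Our proofs make no use of this. They apply to every score satisfying the assumptions below, whether or not $M=I_{l+1}$, and Section 3.4 supplies such scores.

### 3.2. Asymptotic Properties

**Assumption 1.** There is a compact neighbourhood $V$ of $z_0$ such that:

(a) $\Psi(x,\cdot)$ is continuous on $V$ for $P_0$-a.e. $x$, and $\sup_{z\in V}\|\Psi(\cdot,z)\|$ is integrable;

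(b) $z_0$ is the only zero of $P_0\Psi$ in $V$.

**Proposition 1.** *Under Assumption 1, any solution $\hat z$ of (10) that lies in $V$ with probability tending to one converges in probability to $z_0$.*

Call a vector function $f(x,z)$ **regular at $a$** if $f(\cdot,a)$ is $P_0$-integrable and there are a ball $B$ centred at $a$ and a $P_0$-integrable function $K$ with the following property. For $P_0$-a.e. $x$, the map $f(x,\cdot)$ is continuous on $B$, is differentiable at $a$, and satisfies

$$\|f(x,z)-f(x,a)\|\le K(x)\|z-a\|,\qquad z\in B.$$

We write $\dot f(x)$ for its Jacobian at $a$.

**Assumption 2.**

(a) $\hat z\to z_0$ in probability.

(b) $\Psi$ is regular at $z_0$.

(c) The matrix

$$S:=P_0\dot\Psi=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix} \tag{11}$$

and its block $S_{11}$ are invertible. The block rows correspond to $\psi$ and $\partial_\theta m$, and the block columns to $t$ and $\theta$.

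**Proposition 2 (main theorem).** *Let $\psi$ be a score, and let (1) and Assumption 2 hold. Then $J:=S_{21}S_{11}^{-1}S_{12}$ is invertible. Put*

$$L:=J^{-1}S_{21}S_{11}^{-1},\qquad N:=S_{11}^{-1}-S_{11}^{-1}S_{12}L. \tag{12}$$

*Then, with $Z\sim\mathcal N(0,M)$,*

$$\sqrt n\,\big(\hat t-t_{\theta_0},\ \hat\theta-\theta_0\big)\xrightarrow{d}-(NZ,\ LZ). \tag{13}$$

*In particular, $\sqrt n(\hat\theta-\theta_0)$ and $\sqrt n(\hat t-t_{\theta_0})$ have centred normal limits with covariance matrices $LML^\top$ and $NMN^\top$.*

For $M=I_{l+1}$, these are the matrices (53) and (54) of [7].

The hypotheses of Proposition 2 in [7] imply Assumption 2. They include consistency and the existence and invertibility of $S$, and the conclusion there presupposes that $S_{11}$ is invertible. They also require $\psi$ to be $C^2$ and $m$ to be $C^3$ near $z_0$, with dominated derivatives of the highest order. On a small ball, the Jacobian of $\Psi(x,\cdot)$ therefore differs from $\dot\Psi(x)$ in norm by at most an integrable function $H(x)$. Thus (b) holds with $K=\|\dot\Psi\|+H$.

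Assumption 1 follows from Assumption 1 of [7] and the continuity invoked in the proof there. The condition $\hat z\in V$ is not stated in [7], but that proof establishes uniform convergence only on $V$.

**Remark 2.** For general scores, the condition $\hat z\in V$ is needed, even if $\|P_0\Psi\|$ is bounded away from zero outside every neighbourhood of $z_0$, as [7] assumes. Take $\varphi(v)=(v-1)^2/2$, $g(x,\theta)=x-\theta$, $\Theta=\mathbb R$ and $P_0=\mathcal N(0,1)$. Then $t_\theta=(\theta^2,\theta)$ and $P_0\partial_\theta m=t_1(1+t_0-t_1\theta)$. Consider the score

$$\psi=w(x,\theta)\,H_1(t_0-t_1\theta,\ t_1-\theta),\qquad w(x,\theta):=(1-2\cos\theta x)_++(4-\theta^2)_+.$$

Assumption 1(a) holds on every compact set. We have $P_0w\ge1$ if $\theta^2\le3$, and $P_0w\ge1-2e^{-\theta^2/2}>1/2$ otherwise. So $P_0\Psi(z)\to0$ forces $t_0-t_1\theta\to0$ and $t_1-\theta\to0$, then $t_1\to0$, and finally $z\to z_0$. However, for every sample, Dirichlet's simultaneous approximation theorem gives arbitrarily large $\theta$ with $\cos\theta X_i>1/2$ for all $i$. For such $\theta\ge2$, the point $(0,\theta)$ solves (10).

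### 3.3. Influence Functions and Robustness

Put $P_{\varepsilon x}:=(1-\varepsilon)P_0+\varepsilon\delta_x$. The influence function of a functional $T$ is

$$\mathrm{IF}(x;T,P_0):=\lim_{\varepsilon\downarrow0}\frac{T(P_{\varepsilon x})-T(P_0)}{\varepsilon},$$

and $T$ is B-robust when this function is bounded [16].

For fixed $\theta$, let $t^c_\theta(P)$ be a solution of $P\psi(t,\theta)=0$, with $t^c_\theta(P_0)=t_\theta$. Let $z(P)$ be a solution of $P\Psi(z)=0$, with $z(P_0)=z_0$, and let $T^c(P)$ be its $\theta$-component. The calculations in [7] presuppose that the contaminated solutions exist and are differentiable in $\varepsilon$. We assume that they exist and converge, and we deduce differentiability at $\varepsilon=0$.

**Proposition 3.** *Fix $\theta$. Suppose that the score, as a function of $(x,t)$, is regular at $t_\theta$, and that $P_0\partial_t\psi(t_\theta,\theta)$ is invertible. Let $x$ be such that $\psi(x,\cdot,\theta)$ is continuous at $t_\theta$ and $t^c_\theta(P_{\varepsilon x})\to t_\theta$ as $\varepsilon\downarrow0$. Then*

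$$\mathrm{IF}(x;t^c_\theta,P_0)=-\big[P_0\partial_t\psi(t_\theta,\theta)\big]^{-1}\psi(x,t_\theta,\theta). \tag{14}$$

**Assumption 3.**

(a) $\varphi$ is $C^2$ near $1$, and $\kappa:=\varphi''(1)>0$.

(b) On a fixed ball around $z_0$, $m(x,\cdot)$ is $C^2$ for $P_0$-a.e. $x$, with second derivatives dominated by an integrable function.

(c) $\Omega:=P_0(\bar g\bar g^\top)(\theta_0)$ exists and is invertible.

The formula for the influence function of $T^c$ in [7] presupposes (a) and (c). Given these, (b) follows from Assumption 2 of [7]. Put $G:=P_0\partial_\theta\bar g(\theta_0)$, which exists by (6) and (b).

**Proposition 4.** *Let $\psi$ be a score, and let Assumptions 2(b), 2(c) and 3 hold. Let $x$ be such that $\Psi(x,\cdot)$ is continuous at $z_0$ and $z(P_{\varepsilon x})\to z_0$ as $\varepsilon\downarrow0$. Then*

$$\mathrm{IF}(x;T^c,P_0)=-L\psi_0(x)=\frac1\kappa\,(G^\top\Omega^{-1}G)^{-1}G^\top\big[-S_{11}^{-1}\psi_0(x)\big]. \tag{15}$$

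The last bracket is (14) at $\theta=\theta_0$, so (14) and (15) are Formulas (55) and (56) of [7]. Both expressions are bounded in $x$ because $\psi$ is bounded. This gives B-robustness over the contamination points covered by the two propositions.

### 3.4. A Huber Score Satisfying the Assumptions

The obstruction in Remark 1 disappears if the covariance is left free. An explicit choice is

$$\psi(x,t,\theta):=H_c\big(\partial_tm(x,t,\theta)\big)-\beta(\theta),\qquad\beta(\theta):=\int H_c\big(\partial_tm(y,t_\theta,\theta)\big)\,dP_0(y). \tag{16}$$

**Proposition 5.** *Let Assumption 3 hold, and let $G$ have rank $d$. For every sufficiently large $c$ outside a countable set, (16) defines a score near $z_0$ that satisfies Assumptions 2(b) and 2(c). Moreover, Assumption 1 holds on some closed ball $V$ around $z_0$, and with probability tending to one, (10) has a solution in $V$.*

By Propositions 1 and 2, an estimator chosen among these solutions is consistent and satisfies (13). The hypotheses hold, for example, when $\varphi(v)=(v-1)^2/2$, $g(x,\theta)=x-\theta$ and $P_0$ has finite positive variance.

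## 4. Conclusions

For consistent solutions and under Assumption 2, the limit law of [7] follows from an exact slope identity and from the vanishing of the dual criterion at $t=0$. The identity needs a derivative only at the true parameter, so it tolerates the corner of the Huber function when that corner carries no mass. Applied to $P_0$ instead of $P_n$, it also yields the influence functions. The centring in (16) depends on $P_0$, as does the calibration intended in [7]. We have not studied the effect of estimating it from the data.

## Abbreviations

| | |
|---|---|
| i.i.d. | independent and identically distributed |
| a.e. | almost every |
| IF | influence function |

## Appendix A

**Proof of Proposition 1.** Let $a\in V\setminus\{z_0\}$ and $v:=P_0\Psi(a)\ne0$. For an open ball $B$ centred at $a$, put $f_B(x):=\inf_{z\in B\cap V}v^\top\Psi(x,z)$. By dominated convergence, $P_0f_B\to\|v\|^2$ as $B$ shrinks. Fix $B$ with $P_0f_B>0$. With probability tending to one, $P_nf_B>0$, and then $P_n\Psi$ has no zero in $B\cap V$. For each $\eta>0$, finitely many such balls cover the compact set $\{z\in V:\|z-z_0\|\ge\eta\}$. Hence $\Pr(\|\hat z-z_0\|\ge\eta)\to0$. $\square$

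**Lemma A1.** *Let $f$ be regular at $a$, and put $D:=P_0\dot f$.*

*(i) For $z$ near $a$, we have $P_0f(z)-P_0f(a)=D(z)(z-a)$, where $D(z)\to D$ as $z\to a$. In particular, $P_0f$ is differentiable at $a$ with Jacobian $D$.*

*(ii) If $z_n\to a$ in probability, then $P_nf(z_n)-P_nf(a)=D_n(z_n-a)$ with probability tending to one, where $D_n\to D$ in probability.*

**Proof.** With $h=z-a$, define $R(x,a):=0$ and, for $h\ne0$,

$$R(x,z):=\big[f(x,z)-f(x,a)-\dot f(x)h\big]\frac{h^\top}{\|h\|^2}.$$

Then

$$f(x,z)-f(x,a)=\big[\dot f(x)+R(x,z)\big]h. \tag{A1}$$

Let $\omega_\delta(x):=\sup_{\|h\|\le\delta}\|R(x,z)\|$, which is measurable because $R(x,\cdot)$ is continuous away from $a$. Regularity gives, almost everywhere, $\|\dot f\|\le K$, $\omega_\delta\le2K$ for small $\delta$, and $\omega_\delta\to0$ as $\delta\downarrow0$. By dominated convergence, $P_0\omega_\delta\to0$. Integrating (A1) proves (i), with $D(z):=D+P_0R(z)$.

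For (ii), average (A1) over the sample and put $D_n:=P_n\dot f+P_nR(z_n)$. The first term tends to $D$ by the law of large numbers. For the second, Markov's inequality applied to $P_n\omega_\delta$ gives

$$\Pr\big(\|P_nR(z_n)\|>\eta\big)\le\Pr\big(\|z_n-a\|>\delta\big)+P_0\omega_\delta/\eta .$$

Let $n\to\infty$ and then $\delta\downarrow0$. $\square$

**Proof of Proposition 2.** By (5), $\partial_\theta m(x,0,\theta)=0$ for all $\theta$. Hence $\Psi(x,z_0)=(\psi_0(x),0)$ and $S_{22}=0$. Substituting the first block equation into the second gives

$$S(p,q)=(v,0)\iff p=S_{11}^{-1}(v-S_{12}q)\ \text{ and }\ Jq=S_{21}S_{11}^{-1}v. \tag{A2}$$

The case $v=0$ shows that $J$ is invertible exactly when $S$ is. Therefore

$$S^{-1}(v,0)=(Nv,Lv). \tag{A3}$$

By (10) and Lemma A1(ii), $-P_n\Psi(z_0)=S_n(\hat z-z_0)$, where $S_n\to S$ in probability. So, with probability tending to one, $S_n$ is invertible and

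$$\sqrt n\,(\hat z-z_0)=-S_n^{-1}\big(\sqrt n\,P_n\psi_0,\ 0\big).$$

The function $\psi_0$ is bounded, and it is centred by (9). The central limit theorem gives $\sqrt nP_n\psi_0\xrightarrow{d}Z$. Slutsky's lemma and (A3) now give (13). $\square$

**Proof of Proposition 3.** Let $f$ be regular at $a$, with $P_0f(a)=0$ and $D=P_0\dot f$ invertible. Suppose that $P_{\varepsilon x}f(z_\varepsilon)=0$, that $z_\varepsilon\to a$, and that $f(x,\cdot)$ is continuous at $a$. By Lemma A1(i),

$$(1-\varepsilon)D(z_\varepsilon)(z_\varepsilon-a)=-\varepsilon f(x,z_\varepsilon),\qquad\text{so}\qquad\frac{z_\varepsilon-a}{\varepsilon}\to-D^{-1}f(x,a). \tag{A4}$$

Taking $f=\psi(\cdot,\cdot,\theta)$ and $a=t_\theta$ gives (14). $\square$

**Proof of Proposition 4.** Apply (A4) with $f=\Psi$ and $a=z_0$. By (A3), the $\theta$-component of the limit is $-L\psi_0(x)$. It remains to evaluate $L$.

At $z_0$, the function $m$ and its gradient are integrable, by (5) and (6). Assumption 3(b) therefore makes $P_0m$ a $C^2$ function near $z_0$ and allows differentiation under the integral. From (6) and $(\varphi^*)''(0)=1/\kappa$, we obtain

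$$P_0\partial_t^2m(z_0)=-\Omega/\kappa,\qquad P_0\partial_\theta\partial_tm(z_0)=-G,\qquad S_{21}=-G^\top.$$

By the implicit function theorem, the equation $P_0\partial_tm(t,\theta)=0$ has a $C^1$ solution $t(\theta)$ near $\theta_0$, with $t(\theta_0)=0$ and Jacobian $-\kappa\Omega^{-1}G$ at $\theta_0$. Since $m$ is concave in $t$, this solution is $t_\theta$.

Lemma A1(i) and the chain rule allow us to differentiate (9) at $\theta_0$, which gives $S_{12}=\kappa S_{11}\Omega^{-1}G$. Thus

$$J=-\kappa\,G^\top\Omega^{-1}G. \tag{A5}$$

By (12), $L=\kappa^{-1}(G^\top\Omega^{-1}G)^{-1}G^\top S_{11}^{-1}$, which proves (15). $\square$

**Proof of Proposition 5.** Put $s_0:=\partial_tm(\cdot,z_0)$, and discard the countably many $c$ for which $P_0(\|s_0\|=c)>0$. The map $H_c$ is 1-Lipschitz and is differentiable off the sphere of radius $c$. By Assumption 3(b), the functions $H_c(\partial_tm)$ and $\partial_\theta m$ are therefore Lipschitz near $z_0$ with an integrable constant, and are regular at $z_0$.

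The preceding proof shows, from Assumption 3 alone, that $\theta\mapsto t_\theta$ is $C^1$ near $\theta_0$. Hence $\beta$ is Lipschitz near $\theta_0$ and, by Lemma A1(i), differentiable at $\theta_0$. So $\Psi$ is regular at $z_0$. Also $\|\psi\|\le2c$, and (9) holds by the choice of $\beta$.

The Jacobian $H_c'$ has norm at most one and equals the identity inside the ball. By dominated convergence,

$$S_{11}=-\kappa^{-1}P_0\big[H_c'(s_0)\,\bar g(\cdot,\theta_0)\bar g(\cdot,\theta_0)^\top\big]\longrightarrow-\Omega/\kappa\qquad(c\to\infty).$$

Thus $S_{11}$ is invertible for large $c$. The derivations of (A2) and (A5) did not use the invertibility of $S$. Since $G$ has rank $d$, they show that $J$, and hence $S$, is invertible.

Let $\omega_\delta$ be the envelope from Lemma A1 for $f=\Psi$. Choose a small $\delta$ with $\|S^{-1}\|P_0\omega_\delta<1$, and let $V$ be the closed ball of radius $\delta$ around $z_0$. Regularity gives Assumption 1(a). On $V$ we have $P_0\Psi(z)=D(z)(z-z_0)$ with $\|D(z)-S\|\le P_0\omega_\delta$. So $D(z)$ is invertible, and Assumption 1(b) follows.

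Finally, for $\|h\|\le\delta$, (A1) gives

$$\big\|h-S^{-1}P_n\Psi(z_0+h)\big\|\le\|S^{-1}\|\big(\|P_n\psi_0\|+\delta\|P_n\dot\Psi-S\|+\delta P_n\omega_\delta\big).$$

The right side converges in probability to $\delta\|S^{-1}\|P_0\omega_\delta<\delta$. With probability tending to one, the continuous map $h\mapsto h-S^{-1}P_n\Psi(z_0+h)$ therefore sends the closed ball of radius $\delta$ into itself. Brouwer's theorem gives a fixed point $h$, and $z_0+h$ solves (10). $\square$
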